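\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\ep}{\varepsilon}

\title{\bf Link-free Bayesian inference in the ordinal response model with arbitrarily many discordant outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence-based posteriors for the ordinal response model require a specified link function, and their posterior robustness concerns a fixed number of outliers that become infinitely large.
In this article, we remove these three restrictions at once.
We call an outlier discordant if its linear predictor lies outside a fixed finite interval and its response is not the extreme category predicted there.
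Any number of such outliers may be added by an adversary, so they may make up nearly all of the data.
We assume regular continuous covariates, a regression function with slope bounded above and below on the interval, and a condition on the overlap of the lowest and highest categories in the clean distribution.
We then construct a synthetic posterior, with no link function and no tuning parameter, that contracts to the direction of the $p$ coefficients at the minimax rate $\sqrt{p/n}$, where $n$ is the number of clean observations.
For the usual links the overlap condition holds once the interval is wide enough, and its constant is sharp.
For fixed $p$ and under positivity conditions, the standard posterior restricted to a data-driven window is exactly the same with and without the outliers, with probability tending to one.
If its link is correct, it satisfies a Bernstein--von Mises theorem whose information can be made arbitrarily close to the best possible.
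Finally, for sub-Gaussian covariates, Lipschitz links and outliers beyond a sufficiently large constant distance, a polynomial-time estimator attains the minimax rate up to a factor $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

Disease stages, ratings and answers to questionnaires are recorded as ordered categories.
The usual regression model for such data is the ordinal response model, in which a link function connects the cumulative probabilities to a linear predictor (McCullagh, 1980; Albert and Chib, 1993).
Inference in this model has two well-known weaknesses.
It is distorted by outliers, that is, by responses that disagree strongly with their covariates, and it is biased when the link is wrong (Czado and Santner, 1992).

Frequentist remedies for outliers include heavy-tailed links (Scalera et al., 2021), trimmed likelihoods (M\"uller and Neykov, 2003) and robust divergences (Pyne et al., 2022; Momozaki and Nakagawa, 2022; Hayashi and Eguchi, 2025).
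In the Bayesian framework, the goal is posterior robustness (Desgagn\'e, 2015): the posterior should be the one obtained without the outliers.
Momozaki and Nakagawa (2023) found that no link gives the standard posterior this property, and proposed posteriors based on the density-power and $\gamma$-divergences.
Their guarantee is a limit in which a fixed number of outliers become infinitely large, and the link must be specified.
They left open the construction of a method that is robust to both outliers and link misspecification.

Results from neighboring areas do not settle this question.
Without outliers, rank methods estimate the direction of the coefficients under an unknown link (Han, 1987; Fan et al., 2020).
With a fraction $\ep$ of arbitrary outliers, the error cannot vanish (Chen et al., 2018).
Recent guarantees for single-index models accordingly contain a term that grows with the contamination; see Wang et al.\ (2025) for unknown monotone links and Das et al.\ (2026) for known links, both with Gaussian covariates.
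The $\gamma$-divergence has small bias when the outliers lie in the tail of a correct model (Fujisawa and Eguchi, 2008).
In linear regression, consistency under heavy contamination is possible if the covariates are clean (d'Orsi et al., 2021; Diakonikolas et al., 2026).
When an adversary supplies most of the observations, covariates included, one usually settles for a list of candidates (Charikar et al., 2017).
In linear regression this is unavoidable even for very remote outliers, since they can follow a regression model of their own.
The equivariance bound $1/2$ on the breakdown point does not apply to binary regression (Davies and Gather, 2005), but that observation concerns boundedness of an estimator and not its accuracy.

In this article, we show that the ordinal response model can tolerate an unlimited number of outliers of the kind that motivates this literature.
The reason is geometric.
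An outlier in the lowest category has a large linear predictor, and an outlier in the highest category has a small one.
A hyperplane therefore separates these two groups of outliers, whereas the two extreme categories overlap in the clean data.
Our method keeps half of this \emph{overlap}, where classical trimming keeps half of the sample.
For the discordant outliers of Definition~\ref{dfn:out}, we obtain the following results.

\begin{itemize}
\item Under an overlap condition and regularity conditions on the link and on continuous covariates, a link-free synthetic posterior contracts at the rate $\sqrt{p/n}$ whatever the number of outliers.
If $k$ further observations are corrupted arbitrarily, the rate is $\sqrt{p/n}+k/n$, which is optimal (Theorem~\ref{thm:main}).
The overlap condition cannot be relaxed by any constant factor, even for a known link (Theorem~\ref{thm:sharp}).
\item For fixed $p$, under positivity conditions and with a suitable window level, a windowed standard posterior satisfies posterior robustness as an identity, for outliers of finite size and with probability tending to one.
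With a correct link it is asymptotically normal and calibrated (Theorem~\ref{thm:window}).
Its information can be made arbitrarily close to a bound that, for an unknown covariate distribution, already holds for an arbitrarily small fraction of outliers (Theorem~\ref{thm:info}).
\item For sub-Gaussian covariates, Lipschitz links and outliers beyond a large dimension-free distance, semidefinite programming attains the rate $\sqrt{p\log n/n}$ (Theorem~\ref{thm:alg}).
\end{itemize}

Several ingredients come from earlier work.
Outlier regions are due to Davies and Gather (1993), and half-sample trimming to Rousseeuw (1984).
Christmann and Rousseeuw (2001) measured overlap by a minimal number of misclassifications, as a diagnostic for the existence of the maximum likelihood estimator.
Our discrepancy is a cumulative residual process (Stute, 1997), used as a minimum distance criterion (Donoho and Liu, 1988) inside a quasi-posterior (Chernozhukov and Hong, 2003).
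The window is a reweighting step in the spirit of Gervini and Yohai (2002), stabilized by randomized rounding as in Impagliazzo et al.\ (2022).
The algorithm borrows localization and soft outlier removal from Awasthi et al.\ (2017), and its update resembles the Isotron of Kalai and Sastry (2009).
To our knowledge, trimming by overlap and the resulting tolerance of unlimited outliers are new.

Section~\ref{sec:model} describes the model, the outliers and the assumptions.
Section~\ref{sec:method} defines the proposed posteriors and the algorithm, and Section~\ref{sec:results} states their properties.
Section~\ref{sec:conclusion} discusses limitations.
All proofs are in the Appendix.

\section{Bayesian ordinal response model and discordant outliers}
\label{sec:model}

Let $y\in\{1,\dots,M\}$ and $x\in\R^p$, where $M\ge2$ and $p\ge2$.
The ordinal response model is
\[
f(y|x;\theta)=G(\delta_y-x^\top\beta)-G(\delta_{y-1}-x^\top\beta),\qquad\theta=(\beta,\delta),
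\]
where the link $G$ is a distribution function and $-\infty=\delta_0<\delta_1<\dots<\delta_M=\infty$.
The clean data $D^*$ are $n$ independent draws from this model, with an unknown covariate distribution.
An unknown link absorbs the length of $\beta$, so we normalize the true coefficient vector by $\|\beta_0\|=1$.
We write
\[
t=x^\top\beta_0,\qquad f_m(t)=\Pr(y=m\,|\,x),\qquad\tilde y=\frac{y-1}{M-1},\qquad h_0(t)=\E(\tilde y\,|\,x).
\]
The function $f_1$ is nonincreasing, while $f_M$ and $h_0$ are nondecreasing.

\begin{dfn}\label{dfn:out}
Fix real numbers $a<b$ and let $S_0=\{x:a\le x^\top\beta_0\le b\}$.
A pair $(x,y)$ is a \emph{discordant outlier} if
\[
x^\top\beta_0<a\text{ and }y\ne1,\qquad\text{or}\qquad x^\top\beta_0>b\text{ and }y\ne M.
\]
\end{dfn}

We observe the unordered union $D=D^*\cup D^\circ$, where $D^\circ$ is any finite multiset of discordant outliers.
It may be chosen with knowledge of $D^*$ and of the model.
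The analyst sees $N=|D|$ but knows none of $n$, $a$, $b$ and $G$.

If $G$ has a continuous positive density, every pair with $f_y(t)<\min_m\min_{s\in[a,b]}f_m(s)$ is discordant.
The large outliers of Momozaki and Nakagawa (2023), whose probability tends to zero, are therefore discordant from some finite size onward.
The next example shows that bounded losses do not protect against many such outliers.

\begin{exm}
The density-power posterior is proportional to $\pi(\theta)\exp\{\sum_ir(y_i|x_i;\theta)\}$, where $\pi$ is a proper prior density and
\[
r(y|x;\theta)=\frac1\alpha f(y|x;\theta)^\alpha-\frac1{1+\alpha}\sum_mf(m|x;\theta)^{1+\alpha}.
\]
The values of $r$ lie in an interval of length $1/\alpha$.
Add $k$ copies of the outlier $(x,y)=(\omega\beta_0,1)$ and let $\omega\to\infty$.
Then $r$ tends to the upper end of this interval if $\beta^\top\beta_0<0$, and to the lower end if $\beta^\top\beta_0>0$.
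By dominated convergence, the posterior odds of the wrong half-space $\{\beta^\top\beta_0<0\}$ are multiplied by $e^{k/\alpha}$.
They become at least $e^{(k-n)/\alpha}$ times the prior odds, even with the correct link.
The same holds for the $\gamma$-general posterior, with $\gamma$ in place of $\alpha$.
The robustness proofs for these posteriors do not cover this case, because they let the probability of an outlier vanish at every $\theta$.
\end{exm}

Our main condition compares two features of the clean distribution,
\[
V=\E\big[\min\{f_1(t),f_M(t)\}\,1_{S_0}(x)\big],\qquad R=\Pr(y=1,\,t<a)+\Pr(y=M,\,t>b).
\]
Here $V$ is the overlap of the extreme categories inside $S_0$.
The quantity $R$ is the largest overlap that outliers can create outside $S_0$, which they do by sitting next to clean observations of the opposite extreme category.
For constants $\kappa\in(0,1)$ and $K\ge1$, we assume the following.

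\begin{itemize}
\item[(A1)] $V-R\ge\kappa$.
\item[(A2)] $\kappa(t'-t)\le h_0(t')-h_0(t)\le K(t'-t)$ for $a\le t<t'\le b$.
\item[(A3)] $\mathrm{Cov}(x)\preceq KI_p$.
The orthogonal projection of $x$ on any subspace of dimension at most three has a density $q\le K$ with $\int|q(z+e)-q(z)|\,dz\le K\|e\|$ for all $e$ in the subspace.
\end{itemize}

Condition (A3) holds with a universal $K$ for all log-concave distributions with identity covariance.
Suppose that $G$ has a continuous positive density.
Then (A2) holds on every finite interval for some constants.
So does (A1) once the interval is wide enough, since $R\to0$ while $V$ increases to a positive limit.
The interval need not be very wide.

\begin{exm}\label{exm:probit}
Let $M=2$, $x\sim N(0,I_p)$, $f_2=\Phi$ and $\Phi(a)=1-\Phi(b)=\tau<1/2$.
An observation is then discordant exactly when its response has probability less than $\tau$.
Since $\Phi(t)$ is uniform, $V=1/4-\tau^2$ and $R=2\tau-\tau^2$.
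Hence $V>R$ if and only if $\tau<1/8$.
It suffices that the outliers lie $1.16$ standard deviations on the wrong side of the boundary.
\end{exm}

\section{Robust Bayesian ordinal response models via overlap}
\label{sec:method}

\subsection{Case: unknown link}

A \emph{slab} is a set $\{x:a'\le x^\top v\le b'\}$ with $\|v\|=1$ and $-\infty\le a'\le b'\le\infty$.
Let $\mathcal B$ be the class of sets $\{x:x^\top v\in U\}$, where $U$ is a union of at most two intervals.
The \emph{overlap} of the data $D$ in a set $S$ is
\[
\ov(S)=\min_{B\in\mathcal B}\Big[\#\{i:x_i\in S\cap B,\ y_i=1\}+\#\{i:x_i\in S\setminus B,\ y_i=M\}\Big].
\]
Put $\hat n=\ov(\R^p)$, and call a slab $S$ \emph{admissible} if $\ov(S)\ge\hat n/2$.
For a unit vector $\beta$, define
\begin{equation}\label{eq:T}
T(\beta)=\inf_{S\text{ admissible}}\ \inf_h\ \sup_H\ \Big|\sum_{i:\,x_i\in S\cap H}\{\tilde y_i-h(x_i^\top\beta)\}\Big|.
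\end{equation}
Here $h$ ranges over nondecreasing functions from $\R$ to $[0,1]$, and $H$ over intersections of at most four open or closed half-spaces.
Thus $T(\beta)$ is small if some monotone function of $x^\top\beta$ fits throughout a slab that holds half of the overlap.
The function $T$ depends on $\beta$ only through the ordering of the $x_i^\top\beta$, so it is measurable and has a minimizer $\hat\beta$.

Let $\pi$ be a prior density with respect to the uniform distribution on the unit sphere.
We define the \emph{overlap posterior} by
\begin{equation}\label{eq:post}
\pi_{\ov}(\beta|D)\propto\pi(\beta)\exp\{-T(\beta)^2/\hat n\},
\end{equation}
and take it to be the prior if $\hat n=0$.
It is a synthetic posterior, in the sense that its loss is not a sum over the observations.

\subsection{Case: working link}
\label{sec:window}

An analyst may prefer a likelihood with a working link.
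We now select a window of covariate values in which it can safely be used.
Choose a level $\tau\in(0,1/2)$ and a grid of cubes of side $\varrho$ in $\R^{p+2}$.

\begin{enumerate}
\item Keep the observations with $\|x_i\|\le\hat n^{1/4}$ and put $s_i=x_i^\top\hat\beta$.
Let $\hat c$ be the smallest $s$ such that $\#\{y_i=1,\,s_i\le s\}\ge\#\{y_i=M,\,s_i>s\}$.
\item Divide the line into cells of length $\hat n^{-1/8}$.
Call a cell mixed if it contains some $s_i$ and each of the categories $1$ and $M$ has relative frequency less than $1-\tau$ in it.
Let $\hat a$ and $\hat b$ be the ends of the maximal run of mixed cells that contains $\hat c$.
\item Let $\widehat W$ be the set of $x$ such that $a'\le x^\top\beta'\le b'$ for every $(\beta',a',b')$ in the grid cube containing $(\hat\beta,\hat a,\hat b)$.
\end{enumerate}

If a step is undefined, $\widehat W$ is empty.
The \emph{windowed posterior} is
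\begin{equation}\label{eq:wpost}
\pi_W(\theta|D)\propto\pi(\theta)\prod_{i:\,x_i\in\widehat W}f(y_i|x_i;\theta).
\end{equation}
The window does not depend on the working link.
That link may be misspecified, or may be a component of $\theta$ with a prior of its own.

\subsection{Computation in high dimensions}
\label{sec:alg}

Evaluating \eqref{eq:T} is a combinatorial problem.
The following algorithm estimates $\beta_0$ by convex programming, using constants $\omega,\Lambda,\Lambda',\zeta,L$.
It calls the standard filter for robust mean estimation, which has the following guarantee (Steinhardt et al., 2018; Diakonikolas and Kane, 2023, Chapter~2).
Given $\Lambda$ and a finitely supported distribution of the form $0.99P+0.01P'$ with $\mathrm{Cov}(P)\preceq\Lambda I_p$, it returns in polynomial time a point within $O(\sqrt\Lambda)$ of the mean of $P$.

\begin{enumerate}
\item \emph{Matching.}
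Consider arrays $\mu_{ij}\ge0$, indexed by the pairs with $y_i=1$ and $y_j=M$, whose row and column sums are at most one.
Maximize $\nu=\sum\mu_{ij}$ subject to
\[
\sum\mu_{ij}(x_i-x_j)(x_i-x_j)^\top\preceq\Lambda\nu I_p.
\]
\item \emph{Centering.}
Apply the filter to the distribution with mass $\sum_j\mu_{ij}/\nu$ at $x_i$.
Call its output $\hat m$, and put $\tilde x_i=x_i-\hat m$ for all $i$.
\item \emph{Iteration.}
Starting from $\beta=0$, repeat the following $\lceil L\log\nu\rceil$ times.
\begin{enumerate}
\item Retain the observations with $|\tilde x_i^\top\beta|\le\omega/2$, and group them into bins by the value of $\lfloor\sqrt\nu\,\tilde x_i^\top\beta\rfloor$.
\item Give them weights $w_i\in[0,1]$ that maximize $\sum w_i$ subject to $\sum w_i\tilde x_i\tilde x_i^\top\preceq\Lambda'\nu I_p$.
\item Let $g(w)=\nu^{-1}\sum w_i(\tilde y_i-\bar y_i^{\,w})\tilde x_i$, where $\bar y_i^{\,w}$ is the weighted mean of $\tilde y$ in the bin of $i$ (zero if the bin has no weight).
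\item With $g^\perp=g(w)-\{g(w)^\top\beta\}\beta$, replace $\beta$ by $(\beta+\zeta g^\perp)/\|\beta+\zeta g^\perp\|$.
\end{enumerate}
\end{enumerate}

\section{Posterior robustness of the proposed posteriors}
\label{sec:results}

\subsection{Case: overlap posterior}

Our main theorem also allows a limited number of arbitrary errors, so that it does not rest on $S_0$ being perfectly clean.

\begin{thm}\label{thm:main}
Assume (A1)--(A3) and $\sup\pi/\inf\pi\le e^{Kp}$.
There is a constant $A$, depending only on $\kappa$ and $K$, such that for every $\ell>0$ the following holds with probability at least $1-e^{-\ell}$ over $D^*$.
For every $k\ge0$, every $D'$ obtained from $D^*$ by at most $k$ arbitrary insertions and deletions, and every finite multiset $D^\circ$ of discordant outliers, the data $D=D'\cup D^\circ$ satisfy
\[
\|\hat\beta-\beta_0\|\le Ar,\qquad
\pi_{\ov}\big(\|\beta-\beta_0\|>Ar\,\big|\,D\big)\le e^{-nr^2},\qquad
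r=\sqrt{\frac{p+\ell}{n}}+\frac kn.
\]
\end{thm}

The proof is in Appendix~\ref{app:main}.
The bound involves neither the number of discordant outliers nor their leverage.
It applies, for instance, when $N=e^n$.

\begin{rem}
The rate cannot be improved, even with a known link and $D^\circ$ empty.
In Example~\ref{exm:probit}, the Kullback--Leibler divergence between the models with coefficients $\beta$ and $\beta'$ is at most $\|\beta-\beta'\|^2/2$, so Fano's inequality gives the term $\sqrt{p/n}$.
Their total variation distance is at most $\|\beta-\beta'\|/2$.
If $\|\beta-\beta'\|=k/(2n)$, the two samples can thus be coupled to differ in at most $k/2$ places with probability at least $1/2$, which gives the term $k/n$.
\end{rem}

The inequality $V>R$ takes over the role of the usual requirement that the clean data be a majority.
Its constant is sharp.

\begin{thm}\label{thm:sharp}
Let $G$ have a continuous positive density, and fix the cutpoints.
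Let $t_*$ solve $f_1(t_*)=f_M(t_*)$, and let $a<t_*<b$ and $\lambda>1$.
There are two models $P_1$ and $P_2$ with this link and these cutpoints, and with orthogonal unit coefficient vectors, that have the following properties.
Both satisfy $R\le\lambda V$, and both satisfy (A2) and (A3) for some constants.
Moreover,
\[
(1-\ep)P_1+\ep Q_1=(1-\ep)P_2+\ep Q_2
\]
for some $\ep<1/2$, where $Q_j$ is supported on the discordant outliers of $P_j$.
Hence no estimator is consistent under both models in the presence of discordant outliers.
\end{thm}

The proof is in Appendix~\ref{app:sharp}.

\subsection{Case: windowed posterior}

In this subsection, $p$ and the clean distribution are fixed, and $G$ has a continuous positive density.
Define $a_\tau$ and $b_\tau$ by $f_1(a_\tau)=f_M(b_\tau)=1-\tau$, and let $S_\tau=\{x:a_\tau\le x^\top\beta_0\le b_\tau\}$.
When the working link is correct up to scale, let $\theta_0$ be the true parameter.
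The Fisher information carried by a set $W$ of covariate values is then
\[
\mathcal I(W)=\E\Big[1_W(x)\sum_m\frac{\nabla f(m|x;\theta_0)\nabla f(m|x;\theta_0)^\top}{f(m|x;\theta_0)}\Big].
\]

\begin{thm}\label{thm:window}
Assume (A3), and that the density of $t$ is bounded away from zero on $[a,b]$.
Suppose that $a<a_\tau<b_\tau<b$ and that $V>R$ holds for the interval $[a_\tau,b_\tau]$.
Suppose also that $(\beta_0,a_\tau,b_\tau)$ is interior to its grid cube, which holds almost surely if the grid is shifted uniformly at random.
Then there is a nonrandom set $W_0\subset S_\tau$ with the following properties.
\begin{itemize}
\item[(i)] With probability tending to one, $\widehat W=W_0$ simultaneously for all finite multisets $D^\circ$ of discordant outliers.
On this event, for every working link and every prior,
\[
\pi_W(\,\cdot\,|D^*\cup D^\circ)=\pi_W(\,\cdot\,|D^*)\qquad\text{for all }D^\circ.
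\]
\item[(ii)] Suppose that the working link is correct, that the prior density is proper, continuous and positive at $\theta_0$, and that $\varrho$ is small enough that $\Pr(x\in W_0)>0$.
Then there are random vectors $\hat\theta_n$, determined by $D^*$, such that $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,\mathcal I(W_0)^{-1})$ and
\[
\sup_{D^\circ}\big\|\pi_W(\,\cdot\,|D^*\cup D^\circ)-N\big(\hat\theta_n,\{n\mathcal I(W_0)\}^{-1}\big)\big\|_{\mathrm{TV}}\to0\quad\text{in probability}.
\]
Moreover, $\mathcal I(W_0)\to\mathcal I(S_\tau)$ as $\varrho\to0$.
\end{itemize}
\end{thm}

The window discards the clean observations outside $S_\tau$.
The next theorem shows that the information in the region where outliers can occur is lost in any case.
Call $(x,y)$ a \emph{$\tau_0$-outlier for $\theta$} if $f(j|x;\theta)>1-\tau_0$ and $y\ne j$ for some $j\in\{1,M\}$.
At $\theta_0$, this is Definition~\ref{dfn:out} with $S_0=S_{\tau_0}$.

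\begin{thm}\label{thm:info}
Let the link be known, and let the clean model be differentiable in quadratic mean at $\theta_0$.
For every $\tau_0\in(0,1/2)$ and $\xi>0$, there is a family $(1-\ep_\theta)P_\theta+\ep_\theta Q_\theta$, indexed by $\theta$ near $\theta_0$, with the following properties.
The law $P_\theta$ follows the ordinal response model with parameter $\theta$ and some covariate distribution, and $P_{\theta_0}$ is the true clean distribution.
The law $Q_\theta$ is supported on $\tau_0$-outliers for $\theta$, and $\ep_\theta<\xi$.
The family is differentiable in quadratic mean at $\theta_0$, with information at most $(1-\ep_{\theta_0})\{\mathcal I(S_{\tau_0})+\xi I\}$.
\end{thm}

Theorems~\ref{thm:window} and~\ref{thm:info} are proved in Appendices~\ref{app:window} and~\ref{app:info}.
By the convolution theorem, when the covariate distribution is unknown, no regular estimator has asymptotic covariance below $\{n\mathcal I(S_{\tau_0})\}^{-1}$.
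If $V>R$ at the level $\tau_0$, Theorem~\ref{thm:window} approaches this bound as $\tau\downarrow\tau_0$ and $\varrho\downarrow0$.
In this sense, an unlimited number of discordant outliers costs no more than an arbitrarily small fraction of them.

\subsection{Case: polynomial-time estimator}

\begin{thm}\label{thm:alg}
Assume (A1)--(A3), that $h_0$ is $K$-Lipschitz on $\R$, and that $\E\exp[\{v^\top(x-\E x)\}^2/K]\le2$ for all unit vectors $v$.
There are constants $\omega,\Lambda,\Lambda',\zeta,L,A$, depending only on $\kappa$ and $K$, such that the following holds with probability at least $1-1/n$ whenever $n\ge Ap\log n$ and $n\geq2$.
For every finite multiset $D^\circ$ of discordant outliers that satisfy $|(x_i-\E x)^\top\beta_0|\ge\omega$, the algorithm of Section~\ref{sec:alg}, applied to $D^*\cup D^\circ$, returns a vector $\beta$ with
\[
\|\beta-\beta_0\|\le A\sqrt{p\log n/n}.
\]
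The algorithm solves $O(\log n)$ semidefinite programs and runs in time polynomial in the size of the data.
\end{thm}

The proof is in Appendix~\ref{app:alg}.
For such outliers, the output and $\nu$ can replace $\hat\beta$ and $\hat n$ in Section~\ref{sec:window}, and the proof of Theorem~\ref{thm:window} is unchanged.

\section{Conclusion and remarks}
\label{sec:conclusion}

The failure of heavy-tailed links suggests that outliers are harder to handle in ordinal regression than in linear regression.
For discordant outliers, our results point the other way.
Such outliers cannot imitate the overlap of the extreme categories.
Under (A1)--(A3), the direction of the coefficients can therefore be learned at the clean rate, without knowing the link and however numerous the outliers are.

Several limitations remain.
Condition (A3) excludes dummy variables.
With many categories and a strong signal, $V$ can be very small, and the constants are then large.
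We prove contraction of the overlap posterior but not calibration of its credible sets.
Calibration is proved only for the windowed posterior, with a correct link and fixed $p$.
The polynomial-time algorithm needs a larger distance than (A1) requires, and we do not know whether the threshold $V=R$ can be reached in time polynomial in $p$.
Finally, this article is theoretical, and the finite-sample behavior of the methods remains to be studied numerically.

\appendix
\section{Proofs of the theorems in Section~\ref{sec:results}}

In Appendices~\ref{app:main} and~\ref{app:alg}, the symbols $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\kappa$ and $K$.
The procedures treated there are translation invariant, so we take $\E x=0$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let
\[
Z=\sup_E\big|\#(D'\cap E)-n\Pr\{(x,y)\in E\}\big|,
\]
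where $E$ ranges over intersections of at most seven half-spaces of $\R^{p+1}$.
This class has VC dimension $O(p)$.
For $D'=D^*$, we therefore have $\E Z\le C\sqrt{np}$ (Vershynin, 2018, Theorem~8.3.23).
The bounded differences inequality gives $Z\le\E Z+\sqrt{n\ell/2}$ with probability at least $1-e^{-\ell}$.
Each insertion or deletion changes $Z$ by at most one.
Hence, on this event,
\begin{equation}\label{eq:Z}
Z\le C_0nr\qquad\text{for all $k$ and $D'$.}
\end{equation}
The rest of the proof is deterministic.
If $C_0r>\kappa/32$, the theorem is trivial for $A\ge64C_0/\kappa$, since then $Ar>2$.
We may therefore assume $Z\le\kappa n/32$.

\begin{lem}\label{lem:ov}
We have $\kappa n/2\le\hat n\le2n$, and $S_0$ is admissible.
Every admissible slab $S$ satisfies $\Pr(x\in S\cap S_0)\ge\kappa/4$.
\end{lem}

\begin{proof}
The set $S_0$ contains no point of $D^\circ$.
For $B\in\mathcal B$, the count in the definition of $\ov(S_0)$ is a sum of at most five counts controlled by $Z$.
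The corresponding probability is $\E[1_{S_0}\{f_1(t)1_B+f_M(t)1_{B^c}\}]\ge V$.
Hence
\[
\ov(S_0)\ge nV-5Z.
\]

Next take $B_0=\{t<a\}\cup\{a\le t\le b,\ f_M(t)\ge f_1(t)\}$.
This set belongs to $\mathcal B$, because $f_M-f_1$ is nondecreasing.
An outlier with $y=1$ has $t>b$, so it lies outside $B_0$.
An outlier with $y=M$ has $t<a$, so it lies in $B_0$.
Thus no point of $D^\circ$ is counted for $B_0$.
What remains are four counts of points of $D'$, with total probability $V+R$.
Hence
\[
\hat n\le n(V+R)+4Z.
\]

Since $\ov(S_0)\le\hat n$, $V\ge\kappa$ and $V+R\le1$, the bounds on $\hat n$ follow.
Also,
\[
\ov(S_0)-\hat n/2\ge\kappa n/2-7Z>0,
\]
so $S_0$ is admissible.

Finally, apply inclusion--exclusion to the observations counted by a set $B$ that attains $\hat n$.
This gives $\hat n\ge\ov(S)+\ov(S_0)-\#\{i:x_i\in S\cap S_0\}$.
If $S$ is admissible, then $S\cap S_0$ contains at least $\kappa n/2-7Z$ observations.
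All of them belong to $D'$, so $n\Pr(x\in S\cap S_0)\ge\kappa n/2-8Z\ge\kappa n/4$.
\end{proof}

\begin{lem}\label{lem:geo}
Let $S$ be a slab with $\Pr(x\in S\cap S_0)\ge\kappa/4$.
For every unit vector $\beta$ and every nondecreasing $h:\R\to[0,1]$,
\[
\Delta:=\sup_Q\big|\E\big[\{h_0(x^\top\beta_0)-h(x^\top\beta)\}1_{S\cap S_0\cap Q}(x)\big]\big|\ge c_1\|\beta-\beta_0\|,
\]
where $Q$ ranges over intersections of two half-spaces.
\end{lem}

\begin{proof}
Write $\beta_0=\beta\cos\phi+v\sin\phi$, with $\phi\in[0,\pi]$ and a unit vector $v\perp\beta$.
Let $q(s,u)$ be the density of $(x^\top\beta,x^\top v)$ on the event $\{x\in S\cap S_0\}$.
Then $q\le K$ and $\int q\ge\kappa/4$, and $q$ vanishes unless $s\cos\phi+u\sin\phi\in[a,b]$.

Apply (A3) to the span of $\beta$, $v$ and the normal of $S$.
A shift by $e$ moves a point across one of the four boundary hyperplanes of $S$ and $S_0$ with probability at most $4K\|e\|$.
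Integrating out the third coordinate, if there is one, we obtain
\begin{equation}\label{eq:bv}
\int|q(z+e)-q(z)|\,dz\le5K\|e\|,\qquad e\in\R^2.
\end{equation}

Put $F(s,u)=h_0(s\cos\phi+u\sin\phi)-h(s)$ and $\lambda=\kappa\sin\phi$.
By (A2),
\begin{equation}\label{eq:slope}
F(s,u)-F(s,u')\ge\lambda(u-u')\qquad\text{if $u>u'$ and $q(s,u)q(s,u')>0$.}
\end{equation}
For a threshold $z\in\R$, let $q_+(s)=\int_{u>z}q(s,u)\,du$ and $q_-(s)=\int_{u\le z}q(s,u)\,du$, and define
\[
\psi_z(s,u)=q_-(s)1\{u>z\}-q_+(s)1\{u\le z\}.
\]
By \eqref{eq:bv}, the integrable functions $q_\pm$ have right-continuous versions of total variation at most $5K$, and $q_\pm(s)=\int1\{s\ge s'\}\,dq_\pm(s')$.
Thus $\psi_z$ is a signed mixture of indicators of quadrants, with total weight at most $10K$.
Therefore
\[
10K\Delta\ge\int\psi_zFq=\iiint_{u'\le z<u}\{F(s,u)-F(s,u')\}\,q(s,u)q(s,u')\,du\,du'\,ds.
\]

Let $B=4\sqrt{K/\kappa}$ and $m(s)=\int_{-B}^Bq(s,u)\,du$.
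Chebyshev's inequality gives $\int_{-B}^Bm(s)\,ds\ge\kappa/8$.
Integrating the last display over $z\in[-B,B]$ and using \eqref{eq:slope}, we obtain
\begin{align*}
20KB\Delta&\ge\lambda\int_{-B}^B\iint_{-B\le u'<u\le B}(u-u')^2q(s,u)q(s,u')\,du\,du'\,ds\\
&\ge\lambda\int_{-B}^B\frac{m(s)^4}{12K^2}\,ds\ge\frac{\lambda(\kappa/8)^4}{12K^2(2B)^3}.
\end{align*}
For the second inequality, note that the inner double integral is $m(s)^2$ times the variance of a probability density bounded by $K/m(s)$.
Such a variance is at least $m(s)^2/(12K^2)$.
The third inequality is Jensen's.
Hence $\Delta\ge c\sin\phi$.

If $\cos\phi<0$, then $-F$ satisfies \eqref{eq:slope} with the roles of $s$ and $u$ exchanged and with $\lambda=\kappa|\cos\phi|$, because $h$ is nondecreasing.
The same argument then gives $\Delta\ge c|\cos\phi|$.
The lemma follows from $\max(\sin\phi,-\cos\phi)\ge\|\beta-\beta_0\|/3$.
\end{proof}

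We can now bound $T$ from both sides.
Let $E\subset S_0$ be an intersection of at most six half-spaces.
Both $\tilde y$ and $h(x^\top\beta)$ are averages of the indicators of their upper level sets, and these sets are half-spaces or trivial.
Since $E$ contains no point of $D^\circ$,
\begin{equation}\label{eq:dev}
\Big|\sum_{i:\,x_i\in E}\{\tilde y_i-h(x_i^\top\beta)\}-n\E\big[\{h_0(t)-h(x^\top\beta)\}1_E(x)\big]\Big|\le2Z.
\end{equation}
Write $d=\|\beta-\beta_0\|$.
For a lower bound, take any admissible $S$ and any $h$, use the sets $H=S_0\cap Q$ in \eqref{eq:T}, and apply \eqref{eq:dev} and the two lemmas.
For an upper bound, take $S=S_0$, and let $h$ equal $h_0$ on $[a,b]$ and be constant on each side of it, so that it is $K$-Lipschitz.
Then $|h_0(t)-h(x^\top\beta)|\le K|x^\top(\beta-\beta_0)|$ on $S_0$.
We obtain
\begin{equation}\label{eq:two}
c_1nd-2Z\le T(\beta)\le K^{3/2}nd+2Z.
\end{equation}
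Since $T(\hat\beta)\le T(\beta_0)$, this gives $\|\hat\beta-\beta_0\|\le4C_0r/c_1$.

By \eqref{eq:Z}, \eqref{eq:two} and Lemma~\ref{lem:ov}, we have $T(\beta)^2/\hat n\le Cnr^2$ if $d\le r$, and $T(\beta)^2/\hat n\ge cnd^2$ if $d\ge4C_0r/c_1$.
For $j\ge1$, the cap $\{d\le jr\}$ has at most $(2j)^p$ times the area of the cap $\{d\le r\}$.
For an integer $A\ge4C_0/c_1$, summing over the shells $\{jr<d\le(j+1)r\}$ gives
\[
\pi_{\ov}(d>Ar\,|\,D)\le\sum_{j\ge A}e^{Kp}(2j+2)^p\exp\{(C-cj^2)nr^2\}.
\]
Since $nr^2\ge p$, this is at most $e^{-nr^2}$ when $A$ is large enough. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

In this proof, $x_1$ and $x_2$ denote the first two coordinates of $x$.
Take a smooth radial probability density supported in a ball of radius $\xi\le1$.
Let $\mu_1$ and $\mu_2$ be its translates centered at $(t_*,L,0,\dots,0)$ and $(L,t_*,0,\dots,0)$.
Define
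\[
\nu(x,y)=\mu_1(x)f_y(x_1)+\mu_2(x)f_y(x_2),\qquad
\nu_1(x,y)=\Big\{\mu_1(x)+\mu_2(x)\frac{f_M(x_2)}{f_M(x_1)}\Big\}f_y(x_1).
\]
Let $m>1$ be the total mass of $\nu_1$.
Then $P_1=\nu_1/m$ is an ordinal response model with coefficient vector $(1,0,\dots,0)^\top$.
Its covariate density is continuously differentiable with compact support, so (A3) holds for some $K$.
Condition (A2) follows from the assumption on $G$.

The difference
\[
\nu(x,y)-\nu_1(x,y)=\mu_2(x)\Big\{f_y(x_2)-f_M(x_2)\frac{f_y(x_1)}{f_M(x_1)}\Big\}
\]
vanishes for $y=M$.
For $y\ne M$ it is nonnegative when $L$ is large, because $f_y(x_1)/f_M(x_1)\to0$ as $x_1\to\infty$, while $f_y(x_2)$ is bounded below on the support of $\mu_2$.
If also $L>b+1$, the difference is supported on discordant outliers of $P_1$.
Hence $\nu/2=(1-\ep)P_1+\ep Q_1$ with $\ep=1-m/2<1/2$.

For small $\xi$,
\[
mV=\int\min(f_1,f_M)(x_1)\,\mu_1(x)\,dx,\qquad mR=\int f_M(x_2)\,\mu_2(x)\,dx.
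\]
Both integrals tend to $f_M(t_*)>0$ as $\xi\to0$, so $R\le\lambda V$ for small $\xi$.
Exchanging $x_1$ and $x_2$ leaves $\nu$ unchanged and gives $P_2$ and $Q_2$.

A sample of size $N$ from $\nu/2$ consists, under either model, of a clean sample whose size tends to infinity and of discordant outliers.
An estimator consistent under both models would converge to two different vectors. \qed

\subsection{Proof of Theorem~\ref{thm:window}}
\label{app:window}

(i) Enlarging the interval increases $V$ and decreases $R$, so (A1) and (A2) hold on $[a,b]$ for some constants.
By Appendix~\ref{app:main}, with probability tending to one and for all $D^\circ$,
\[
\kappa n/2\le\hat n\le2n,\qquad\|\hat\beta-\beta_0\|\le n^{-1/2}\log n,\qquad Z\le n^{1/2}\log n.
\]
Since $\E\|x\|^2<\infty$, Markov's inequality lets us assume also that Step~1 drops at most $n^{1/2}\log n$ clean observations.
We work on this event, with $n$ large.

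Every kept observation satisfies $|s_i-x_i^\top\beta_0|=O(n^{-1/4}\log n)$.
The density of $t$ is bounded.
Therefore, uniformly over intervals $J$ and categories $m$, the number of kept clean observations with $s_i\in J$ and $y_i=m$ is
\begin{equation}\label{eq:count}
n\Pr(t\in J,\ y=m)+O(n^{3/4}\log n).
\end{equation}
Fix a small $\xi>0$, so that $J_0=[a_\tau-2\xi,b_\tau+2\xi]$ lies in $(a,b)$.
No kept outlier has $s_i\in J_0$.
Those with $y_i=1$ lie to the right of $J_0$, and those with $y_i=M$ lie to its left.

For $s\in J_0$, the two counts that define $\hat c$ thus contain no outlier.
Their difference is nondecreasing in $s$.
On $J_0$, after division by $n$, it converges to $\Pr(y=1,t\le s)-\Pr(y=M,t>s)$.
With $V$ and $R$ computed for $[a_\tau,b_\tau]$, this continuous limit is at most $R-V<0$ at $a_\tau$ and at least $V-R>0$ at $b_\tau$.
Hence $\hat c\in[a_\tau+\xi,b_\tau-\xi]$ if $\xi$ is small.

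Each cell inside $J_0$ has probability at least a constant times $n^{-1/8}$.
By \eqref{eq:count}, the relative frequencies in these cells converge uniformly to the values of $f_1$ and $f_M$ there.
These two functions are continuous and strictly monotone.
Hence every cell that meets $[a_\tau+\xi,b_\tau-\xi]$ is mixed, and the cells containing $a_\tau-\xi$ and $b_\tau+\xi$ are not.
It follows that $|\hat a-a_\tau|\le\xi$ and $|\hat b-b_\tau|\le\xi$.

For small $\xi$, the point $(\hat\beta,\hat a,\hat b)$ thus lies in the same cube as $(\beta_0,a_\tau,b_\tau)$.
So $\widehat W$ equals the window $W_0$ of that cube, for every $D^\circ$, including the empty one.
Since $W_0\subset S_\tau\subset S_0$, the product in \eqref{eq:wpost} runs over the same clean observations in all cases.

(ii) The set $W_0$ is bounded, because the cube has nonempty interior.
It contains every $x$ with
\[
a_\tau+\varrho(1+\|x\|_1)\le x^\top\beta_0\le b_\tau-\varrho(1+\|x\|_1).
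\]
Dominated convergence therefore gives $\mathcal I(W_0)\to\mathcal I(S_\tau)$.

On the event in (i), the windowed posterior is the ordinary posterior for the independent observations $(x_i,y_i1_{W_0}(x_i))$ obtained from $D^*$.
The Bernstein--von Mises theorem (van der Vaart, 1998, Theorem~10.1) gives the claim under three conditions on this model.
It must be differentiable in quadratic mean at $\theta_0$, have nonsingular information, and admit uniformly consistent tests of $\theta_0$ against $\{\|\theta-\theta_0\|\ge\ep\}$ for each $\ep>0$.

Differentiability holds because $f$ is positive and continuously differentiable and $W_0$ is bounded.
A null vector $(u_\beta,u_\delta)$ of $\mathcal I(W_0)$ satisfies $u_{\delta,m}=x^\top u_\beta$ for all $m<M$ and almost all $x\in W_0$.
It is therefore zero, since $x$ has bounded one-dimensional densities.

For the tests, let $l_m(x)$ be the difference between the values of $\delta_m-x^\top\beta$ at $\theta$ and at $\theta_0$.
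If $\|\theta-\theta_0\|\ge\ep$, some $l_m$ has coefficient vector of norm at least $\ep/\sqrt M$.
By (A3) and the boundedness of $W_0$, there is an $\ep'>0$, not depending on $\theta$, such that $|l_m|\ge\ep'$ on half of the mass of $W_0$.
The difference between the two values of $\Pr(y\le m\,|\,x)$ has the sign of $l_m(x)$, and $G$ is continuous and strictly increasing.
So for one of the sets $H=\{l_m>0\}$ and $H=\{l_m<0\}$, the two probabilities of $\{x\in W_0\cap H,\ y\le m\}$ differ by at least a constant that does not depend on $\theta$.
These events lie in a VC class.
The test that rejects when some empirical frequency in this class is far from its value under $\theta_0$ is therefore uniformly consistent. \qed

\subsection{Proof of Theorem~\ref{thm:info}}
\label{app:info}

Since $\mathcal I(\R^p)$ is finite, we can choose compact sets $A_j\subset\{x:f(j|x;\theta_0)>1-\tau_0\}$, $j\in\{1,M\}$, whose union $A$ satisfies $\mathcal I(A^c)\preceq\mathcal I(S_{\tau_0})+\xi I$.
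Densities below are taken with respect to the true covariate distribution times counting measure.
For $x\notin A$, put $w_\theta(x)=1$ and $\nu_\theta(x,y)=f(y|x;\theta)$.
For $x\in A_j$, put
\[
w_\theta(x)=\frac{f(j|x;\theta_0)}{f(j|x;\theta)},\qquad
\nu_\theta(x,y)=(1+\xi1\{y\ne j\})f(y|x;\theta_0).
\]
The total mass $m\in[1,1+\xi]$ of $\nu_\theta$ does not depend on $\theta$.

The difference $\nu_\theta(x,y)-w_\theta(x)f(y|x;\theta)$ vanishes unless $x\in A_j$ and $y\ne j$ for some $j$.
By compactness, for $\theta$ near $\theta_0$ it is nonnegative, and all such pairs are $\tau_0$-outliers for $\theta$.
Hence $\nu_\theta/m$ has the required form, with $P_\theta\propto w_\theta(x)f(y|x;\theta)$ and $1-\ep_\theta=\E w_\theta(x)/m$.
At $\theta_0$ we have $\ep_{\theta_0}=1-1/m<\xi$, and by continuity $\ep_\theta<\xi$ nearby.

The family $\nu_\theta/m$ depends on $\theta$ only outside $A$, where it is the clean model divided by $m$.
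It is therefore differentiable in quadratic mean, with information $\mathcal I(A^c)/m$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
\label{app:alg}

Put $\rho=\sqrt{p\log n/n}$ and $t_i=x_i^\top\beta_0$.
The constants $c$ and $C$ below do not depend on $\omega$.
We choose $\omega$ large in terms of them, and then $A$ large in terms of $\omega$.

With probability at least $1-Ce^{-cn}$, the following three statements hold.
First, $\sum_{D^*}x_ix_i^\top\preceq C_1nI_p$ (Vershynin, 2018, Section~4.6).
Second, each of the categories $1$ and $M$ contains at least $\kappa n/2$ clean observations.
Third, $S_0$ contains at least $7\kappa n/8$ clean observations.
We work on this event.

Since $\Pr(x\in S_0)\ge\kappa$, Chebyshev's inequality gives $a<\omega$ and $b>-\omega$.
So outliers in category $1$ have $t_i\ge\omega$, and outliers in category $M$ have $t_i\le-\omega$.

\medskip\noindent\emph{Step 1: matching and centering.}
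Take $\Lambda=4C_1/\kappa$.
Any matching of $\lceil\kappa n/2\rceil$ clean pairs is feasible, so $\nu\ge\kappa n/2$.
A pair that contains an outlier either has $|t_i-t_j|\ge\omega/2$ or contains a clean point with $|t|\ge\omega/2$.
Such pairs therefore have total weight at most
\[
4\Lambda\nu/\omega^2+4C_1n/\omega^2\le\nu/100.
\]
Clean pairs have total weight at most $n/2$, so $\nu\le n$.

The clean pairs contribute at least $0.99$ of the distribution given to the filter.
After normalization, their contribution has second moment matrix at most $C_1n(0.99\nu)^{-1}I_p\preceq\Lambda I_p$.
Hence $\|\hat m\|\le C_2$.
We can then fix $\Lambda'$ so that $\sum_{D^*}\tilde x_i\tilde x_i^\top\preceq\Lambda'\nu I_p$.

\medskip\noindent\emph{Step 2: effect of the outliers.}
Let $\beta$ be zero or a unit vector, and put $d=\|\beta-\beta_0\|$.
Let $w^*$ be the indicator of the clean observations among those retained.
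It is feasible in step~3(b).

A retained outlier satisfies $|\tilde x_i^\top(\beta_0-\beta)|\ge\omega-C_2-\omega/2\ge\omega/4$.
By the matrix constraint, the outliers have total weight at most $16\Lambda'\nu d^2/\omega^2$.
By optimality of $w$, the clean observations lose no more weight than this.
Hence
\[
\|w-w^*\|_1\le32\Lambda'\nu d^2/\omega^2.
\]

Now write
\[
\nu\{g(w)-g(w^*)\}=\sum(w_i-w_i^*)(\tilde y_i-\bar y_i^{\,w^*})\tilde x_i+\sum w_i(\bar y_i^{\,w^*}-\bar y_i^{\,w})\tilde x_i.
\]
Within each bin, $\sum w_i(\bar y_i^{\,w}-\bar y_i^{\,w^*})=\sum(w_i-w_i^*)(\tilde y_i-\bar y_i^{\,w^*})$.
All the means lie in $[0,1]$, so summing over the bins gives $\sum w_i(\bar y_i^{\,w}-\bar y_i^{\,w^*})^2\le\|w-w^*\|_1$.
The Cauchy--Schwarz inequality and the matrix constraints for $w$ and $w^*$ now give
\begin{equation}\label{eq:pert}
\|g(w)-g(w^*)\|\le C\sqrt{\|w-w^*\|_1/\nu}\le Cd/\omega.
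\end{equation}

\medskip\noindent\emph{Step 3: noise.}
From now on, sums run over the retained clean observations, and a bar denotes their mean within a bin.
The bins have width $\eta=\nu^{-1/2}\le C\rho$, and their number is $J\le\omega\sqrt n+2\le n$.
We have $g(w^*)=g_0+g_1$, where
\[
g_0=\frac1\nu\sum\{h_0(t_i)-h_0(\bar t_i)\}(x_i-\bar x_i),\qquad
g_1=\frac1\nu\sum\{\tilde y_i-h_0(t_i)\}(x_i-\bar x_i).
\]

Condition on the clean covariates.
The retained clean set and its partition into bins are determined by the signs of $O(n^2)$ affine functions of $(\beta,\hat m^\top\beta,\eta)\in\R^{p+2}$.
So there are at most $n^{Cp}$ possibilities.
For each of them and each unit vector $v$, we have $\sum\{v^\top(x_i-\bar x_i)\}^2\le C_1n$.
Apply Hoeffding's inequality, with a union bound over these possibilities and a $1/2$-net of the sphere.
With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:noise}
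\|g_1\|\le C\rho\qquad\text{for all $\beta$ and $D^\circ$.}
\end{equation}

\medskip\noindent\emph{Step 4: signal.}
Suppose that $\alpha=\beta^\top\beta_0\ge0$.
Write $\beta_0=\alpha\beta+\sigma v$, with a unit vector $v\perp\beta$ and $d/\sqrt2\le\sigma\le d$.
Since $|(x_i-\bar x_i)^\top\beta|\le\eta$, we have $\sum(t_i-\bar t_i)^2\le Cn(d+\eta)^2$.
The Lipschitz condition and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:upper}
\|g_0\|\le C(d+\eta),\qquad|g_0^\top\beta|\le C(d+\eta)\eta.
\end{equation}

Let $m$ be any function of $x^\top\beta$ that is constant on the bins.
By (A3), for every $B\ge1$,
\[
\Pr\{|x^\top v-m(x^\top\beta)|<\xi\}\le K/B^2+4KB\xi.
\]
Fix constants $B$ and $\xi$ that make this at most $\kappa/8$.
Consider these events, intersected with the retained slab, for all $\beta$, $v$, $\hat m$, $\eta$ and $m$.
Membership of a point is determined by $O(J)$ affine inequalities in $O(p+J)$ parameters.
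The events therefore pick out at most $n^{C(p+J)}$ subsets of any $2n$ points.
For large $A$, the Vapnik--Chervonenkis inequality shows that, with probability at least $1-Ce^{-cn}$, each of them contains at most $\kappa n/4$ clean observations.
Moreover, at most $4\Lambda'n/\omega^2\le\kappa n/8$ clean observations are not retained.
Hence at least $\kappa n/2$ retained clean observations lie in $S_0$ and satisfy $|x_i^\top v-m(x_i^\top\beta)|\ge\xi$.

Let $\hat t_i$ be the point of $[a,b]$ nearest to $\bar t_i$.
Since $t_i=\alpha x_i^\top\beta+\sigma x_i^\top v$, there is a function $m$ as above such that $|t_i-\hat t_i|\ge\sigma|x_i^\top v-m(x_i^\top\beta)|-\eta$ for all $i$.
By monotonicity of $h_0$ and (A2),
\begin{equation}\label{eq:lower}
g_0^\top\beta_0=\frac1\nu\sum\{h_0(t_i)-h_0(\bar t_i)\}(t_i-\bar t_i)\ge\frac\kappa\nu\sum_{x_i\in S_0}(t_i-\hat t_i)^2\ge\frac{\kappa^2}2(\sigma\xi-\eta)_+^2.
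\end{equation}

\medskip\noindent\emph{Step 5: contraction.}
We have $(g^\perp)^\top(\beta_0-\beta)=g(w)^\top(\beta_0-\alpha\beta)$ and $\|\beta_0-\alpha\beta\|\le d$.
Combining \eqref{eq:pert}--\eqref{eq:lower} gives $\|g^\perp\|\le C(d+\rho)$ and
\[
(g^\perp)^\top(\beta_0-\beta)\ge c_2d^2-C(d+\rho)\rho-Cd^2/\omega\ge c_2d^2/2-C\rho^2,
\]
once $\omega$ is large.
At $\beta=0$ we have $d=1$, and the right side is positive for large $A$.
So the first iterate is a unit vector with $\alpha>0$.

For a unit vector $\beta$, we have $\|\beta+\zeta g^\perp\|\ge1$.
The normalization is then a projection on the unit ball, and it does not increase the distance to $\beta_0$.
For a small constant $\zeta$, the next error $d'$ therefore satisfies
\[
d'^2\le d^2-2\zeta(g^\perp)^\top(\beta_0-\beta)+\zeta^2\|g^\perp\|^2\le(1-c_3)d^2+C\rho^2.
\]
For large $A$, this recursion preserves $d^2\le2$, which is equivalent to $\alpha\ge0$.
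After $\lceil L\log\nu\rceil$ iterations with $L$ large, $d\le C\rho$.
The failure probabilities sum to at most $1/n$.

Finally, the semidefinite programs have at most $N^2$ bounded variables.
It is enough to solve them with additive error one in the objective and in the matrix constraint.
This changes the constants and adds $Cn^{-1/2}$ to the right side of \eqref{eq:pert}, which is absorbed by $C\rho$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. \emph{J. Amer. Statist. Assoc.} 88.
\item Awasthi, P., Balcan, M. F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. \emph{J. ACM} 63.
\item Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{STOC}.
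\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\item Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics} 115.
\item Christmann, A. and Rousseeuw, P. J. (2001). Measuring overlap in binary regression. \emph{Comput. Statist. Data Anal.} 37.
\item Czado, C. and Santner, T. J. (1992). The effect of link misspecification on binary regression inference. \emph{J. Statist. Plann. Inference} 33.
\item Das, S., Chatterjee, S. and Batra, J. (2026). Convex basins in single-index model loss landscapes: applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.
\item Davies, P. L. and Gather, U. (1993). The identification of multiple outliers. \emph{J. Amer. Statist. Assoc.} 88.
\item Davies, P. L. and Gather, U. (2005). Breakdown and groups. \emph{Ann. Statist.} 33.
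\item Desgagn\'e, A. (2015). Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \emph{Ann. Statist.} 43.
\item Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\item Diakonikolas, I. and Kane, D. M. (2023). \emph{Algorithmic High-Dimensional Robust Statistics}. Cambridge University Press.
\item Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16.
\item d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. \emph{ICML}.
\item Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. \emph{J. Econometrics} 214.
\item Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.} 99.
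\item Gervini, D. and Yohai, V. J. (2002). A class of robust and fully efficient regression estimators. \emph{Ann. Statist.} 30.
\item Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{J. Econometrics} 35.
\item Hayashi, K. and Eguchi, S. (2025). On a class of binary regression models and their robust estimation. arXiv:2502.15220.
\item Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. \emph{STOC}.
\item Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{COLT}.
\item McCullagh, P. (1980). Regression models for ordinal data. \emph{J. R. Stat. Soc. Ser. B} 42.
\item Momozaki, T. and Nakagawa, T. (2022). Robustness against outliers in ordinal response model via divergence approach. arXiv:2209.11965.
\item Momozaki, T. and Nakagawa, T. (2023). Robustness of Bayesian ordinal response model against outliers via divergence approach. arXiv:2305.07553.
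\item M\"uller, C. H. and Neykov, N. (2003). Breakdown points of trimmed likelihood estimators and related estimators in generalized linear models. \emph{J. Statist. Plann. Inference} 116.
\item Pyne, A., Roy, S., Ghosh, A. and Basu, A. (2022). Robust and efficient estimation in ordinal response models using the density power divergence. arXiv:2208.14011.
\item Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79.
\item Scalera, V., Iannario, M. and Monti, A. C. (2021). Robust link functions. \emph{Statistics} 55.
\item Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}.
\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.} 25.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
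\item Wang, P., Zarifis, N., Diakonikolas, I. and Diakonikolas, J. (2025). Robustly learning monotone single-index models. arXiv:2508.04670.
\end{list}

\end{document}
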